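\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{A short proof of the sine transform preconditioning theorem\\
for all-at-once systems with a fixed nonsingular symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hon, Fung, Dong and Serra-Capizzano introduced a sine transform based
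preconditioner for the symmetrized all-at-once systems of the $\theta$-method,
with commuting symmetric positive definite mass and stiffness matrices. Their
main theorem writes the preconditioned matrix as a symmetric orthogonal matrix,
plus a matrix of small norm, plus a matrix whose rank is bounded independently of
the number $n$ of time steps. In this work, we derive that theorem in a few lines
from the scalar inequality $|t-\sgn t|\le|t^2-1|$, without approximation theory.
We assume that the generating function is independent of $n$ and everywhere
nonsingular. Both conditions are implicit in the original proof, and under them
our argument also gives the multistep version. For the $\theta$-method, we show
that the statement is false if the generating function is singular somewhere, or
if the step size is $T/n$ with $T$ fixed. In the latter case it holds with a rank
of order $\log n$.
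\end{abstract}

\section{Introduction}\label{sec:intro}

All-at-once methods for evolutionary partial differential equations collect every
time level in one block Toeplitz system, which can then be preconditioned in
parallel; see for instance \cite{MPW,LinNg}. When the blocks are symmetric,
reversing the order of the block rows makes the system symmetric \cite{PW,MPW}.
The minimal residual (MINRES) method then applies, and one looks for a symmetric
positive definite (SPD) preconditioner close to the absolute value of the matrix
\cite{VK}. Hon, Fung, Dong and Serra-Capizzano \cite{HFDS} constructed such a
preconditioner from the discrete sine transform. This paper gives a simpler proof
of their main theorem.

The model problem is the heat equation $u_t=\nabla\cdot(a\nabla u)+f$ with initial
and Dirichlet data. Let $M_m,K_m\in\mathbb{R}^{m\times m}$ be the mass and
stiffness matrices. Taking $n$ steps of size $\tau>0$ with the $\theta$-method,
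$\theta\in[0,1]$, leads to the matrix
\begin{equation}\label{eq:T}
\cT_H=I_n\otimes A_{(0)}+Z_n\otimes A_{(1)},\qquad
A_{(0)}=M_m+\theta\tau K_m,\quad A_{(1)}=-M_m+(1-\theta)\tau K_m,
\end{equation}
where $Z_n$ has ones on its first subdiagonal and zeros elsewhere. Its generating
function, or symbol, is $g_\theta(x)=A_{(0)}+A_{(1)}e^{\mathbf{i}x}$. Let $Y_n$ be
the anti-identity matrix and $\cY=Y_n\otimes I_m$. The preconditioner of
\cite{HFDS} for $\cY\cT_H$ is
\begin{equation}\label{eq:P}
\cP_H=\sqrt{I_n\otimes\big(A_{(0)}^2+A_{(1)}^2\big)+P_n\otimes2A_{(0)}A_{(1)}},
\qquad P_n=\tfrac12(Z_n+Z_n^T).
\end{equation}
We use the following assumptions.
\begin{enumerate}
\item[(A1)] $M_m$ and $K_m$ are SPD and commute.
\item[(A2)] The blocks $A_{(0)}$ and $A_{(1)}$ do not depend on $n$.
\item[(A3)] $A_{(0)}-A_{(1)}=2M_m+(2\theta-1)\tau K_m$ is nonsingular.
\end{enumerate}
Given (A1), condition (A3) says that $g_\theta(x)$ is nonsingular for all $x$. It
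always holds for $\theta\ge1/2$, and it excludes at most $m$ values of $\tau$ for
$\theta<1/2$.

The main theorem of \cite{HFDS}, numbered Theorem~6 there, states that for any
$\epsilon>0$ there is an integer $K$ such that, for all $n>Km$,
\begin{equation}\label{eq:main}
\cP_H^{-1}\cY\cT_H=\cQ_H+\cE_H+\cR_H,\qquad
\|\cE_H\|_2\le\epsilon,\quad\rank(\cR_H)\le Km,
\end{equation}
with $\cQ_H$ symmetric and orthogonal. Of our three assumptions, only (A1) is
listed in \cite{HFDS}. Assumption (A2) is the convention, used in the analysis
there, that one symbol generates the whole matrix sequence. Assumption (A3) is
needed there to keep the condition number of $\cP_H$ bounded. Section~\ref{sec:assumptions}
shows that the statement is false when (A3) fails, and also when (A2) is replaced
by $\tau=T/n$. Thus, under (A1) and (A2), we prove the theorem in every case in
which it is true.

The proof in \cite{HFDS} approximates $x^{-1/2}$ by polynomials using Bernstein's
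theorem, tracks the sparsity of $(\cT_H^T\cT_H)^k-\cP_H^{2k}$, compares the two
inverse square roots, and multiplies back by $\cY\cT_H$. We know of no other
published proof. The closest related result is due to Shmueli, Drineas and Avron
\cite{SDA}, who show that a low-rank update changes a square root, or an inverse
square root, by a matrix with geometrically decaying singular values. It could
replace the polynomial step, but it rests on the bounds of Beckermann and Townsend
\cite{BT} in terms of Zolotarev numbers.

Our proof approximates no function and compares no square roots. It uses the
inequality
\[
\|P^{-1}H-\sgn(H)\|_F\le\|P^{-2}H^2-I\|_F
\]
for symmetric $H$ and SPD $P$. The right-hand side involves only the squares of
the two matrices, which in our case differ in a single block. Truncating a singular
value decomposition then gives \eqref{eq:main}, with an explicit $K$ and for every
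$n\ge1$. No bound on $\cT_H^{-1}$ is needed. Hence, under (A1)--(A3), the proof
also covers unstable schemes, for which the condition number of $\cT_H$ that enters
Bernstein's bound grows exponentially with $n$.

The rest of the paper is arranged as follows. Section~\ref{sec:prelim} recalls a
few elementary facts. Section~\ref{sec:main} contains the proof, which is complete
at the end of Section~\ref{sec:proof}, and two complements.
Section~\ref{sec:multi} treats multistep methods, Section~\ref{sec:assumptions}
examines the assumptions, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Block Toeplitz matrices}

The $(i,j)$ block of $\cY\cT_H$ is $A_{(n+1-i-j)}$, where blocks that have not
been defined are zero. Hence $\cY\cT_H$ is symmetric and
$(\cY\cT_H)^2=\cT_H^T\cT_H$. The matrix $P_n$ has the orthonormal eigenvectors
\begin{equation}\label{eq:sine}
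s_j=\sqrt{\tfrac{2}{n+1}}\,\big[\sin(kx_j)\big]_{k=1}^n,\qquad
P_ns_j=\cos(x_j)\,s_j,\qquad x_j=\tfrac{j\pi}{n+1},\quad j=1,\dots,n.
\end{equation}
Under (A1), $\cP_H^2$ is therefore orthogonally similar to the direct sum of the
matrices
\begin{equation}\label{eq:blocks}
A_{(0)}^2+A_{(1)}^2+2\cos(x_j)A_{(0)}A_{(1)}
=\cos^2\!\big(\tfrac{x_j}{2}\big)\big(A_{(0)}+A_{(1)}\big)^2
+\sin^2\!\big(\tfrac{x_j}{2}\big)\big(A_{(0)}-A_{(1)}\big)^2 .
\end{equation}
These are SPD, because $A_{(0)}+A_{(1)}=\tau K_m$.

\subsection{Matrix functions and norms}

We put $\sgn t=1$ for $t\ge0$ and $\sgn t=-1$ for $t<0$. If
$H=\sum_j\lambda_jv_jv_j^T$ is the spectral decomposition of a real symmetric
matrix, then $\sgn(H)=\sum_j\sgn(\lambda_j)v_jv_j^T$ is symmetric and orthogonal.
We write $|H|=H\sgn(H)$.

The Frobenius norm satisfies $\|X\|_F^2=\sum_{i,j}(u_i^TXv_j)^2$ for any two
orthonormal bases $\{u_i\}$ and $\{v_j\}$. Since $\|X\|_F^2$ is also the sum of the
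squared singular values, at most $\|X\|_F^2/\epsilon^2$ of these exceed $\epsilon$.
Splitting the singular value decomposition at $\epsilon$ gives
\begin{equation}\label{eq:split}
X=E+R,\qquad\|E\|_2\le\epsilon,\qquad\rank(R)\le\|X\|_F^2/\epsilon^2 .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Preconditioning for heat equations}\label{sec:proof}

The main theorem needs only the following lemma.

\begin{lemma}\label{lem:key}
Let $H$ be real symmetric and let $P$ be SPD of the same size. Then
\[
\|P^{-1}H-\sgn(H)\|_F\le\|P^{-2}H^2-I\|_F .
\]
\end{lemma}

\begin{proof}
Take orthonormal eigenbases $Pu_i=p_iu_i$ and $Hv_j=\lambda_jv_j$. With
$t=\lambda_j/p_i$,
\[
u_i^T\big(P^{-1}H-\sgn(H)\big)v_j=(t-\sgn t)\,u_i^Tv_j,\qquad
u_i^T\big(P^{-2}H^2-I\big)v_j=(t^2-1)\,u_i^Tv_j .
\]
Now $|t^2-1|=(1+|t|)\,|t-\sgn t|\ge|t-\sgn t|$. Square and sum over $i$ and $j$.
\end{proof}

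\begin{remark}
Comparing entries in two eigenbases is a classical way to obtain Frobenius norm
estimates for matrix functions; for estimates of this kind see Araki and Yamagami
\cite{AY} and Kittaneh \cite{Kit}. Passing from a bounded Frobenius norm to a
cluster, as in \eqref{eq:split}, is standard in Toeplitz preconditioning
\cite{Tyr}. Our contribution is to apply the first idea directly to
$P^{-1}H-\sgn(H)$.
\end{remark}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $\cQ_H=\sgn(\cY\cT_H)$ and
$\delta=\min_{\pm}\sigma_{\min}(A_{(0)}\pm A_{(1)})>0$. Then, for all $n\ge1$,
\begin{equation}\label{eq:frob}
\|\cP_H^{-1}\cY\cT_H-\cQ_H\|_F\le\sqrt m\,\|A_{(1)}\|_2^2/\delta^2 .
\end{equation}
Consequently, for any $\epsilon>0$, the decomposition \eqref{eq:main} holds for all
$n\ge1$ with $K=\lceil\|A_{(1)}\|_2^4/(\delta^4\epsilon^2)\rceil$.
\end{theorem}

\begin{proof}
Let $H=\cY\cT_H$. Expanding $H^2=\cT_H^T\cT_H$ and using
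$Z_n^TZ_n=I_n-e_ne_n^T$, we get
\begin{equation}\label{eq:corner}
\cP_H^2-H^2=e_ne_n^T\otimes A_{(1)}^2 .
\end{equation}
By \eqref{eq:blocks}, $\|\cP_H^{-2}\|_2\le\delta^{-2}$. Lemma~\ref{lem:key} now
gives
\[
\|\cP_H^{-1}H-\cQ_H\|_F\le\|\cP_H^{-2}(H^2-\cP_H^2)\|_F
\le\delta^{-2}\|A_{(1)}^2\|_F\le\sqrt m\,\|A_{(1)}\|_2^2/\delta^2 .
\]
Apply \eqref{eq:split} to $X=\cP_H^{-1}H-\cQ_H$.
\end{proof}

This proves \cite[Theorem~6]{HFDS}, with the same matrix $\cQ_H$ as there. The
identity \eqref{eq:corner} is also the starting point of the original proof.

\subsection{Eigenvalue analysis of $\cP_H^{-1}\cY\cT_H$}

The Frobenius bound gives the clustering of the eigenvalues around $\pm1$ directly.

\begin{corollary}\label{cor:eig}
Assume \textup{(A1)--(A3)}, and let $c$ be the right-hand side of \eqref{eq:frob}.
The eigenvalues of $\cP_H^{-1}\cY\cT_H$ are real. For all $n\ge1$ and $\epsilon>0$,
at most $(2c+c^2)^2/\epsilon^2$ of them are farther than $\epsilon$ from $\{-1,1\}$.
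\end{corollary}

\begin{proof}
The matrix $G=\cP_H^{-1}\cY\cT_H$ is similar to the symmetric matrix
$\cP_H^{-1/2}\cY\cT_H\cP_H^{-1/2}$, so its eigenvalues $\lambda_j$ are real. With
$\Delta=G-\cQ_H$ we have $G^2-I=\cQ_H\Delta+\Delta\cQ_H+\Delta^2$. Schur's
triangular form then gives
\[
\sum_j(\lambda_j-\sgn\lambda_j)^2\le\sum_j(\lambda_j^2-1)^2
\le\|G^2-I\|_F^2\le(2c+c^2)^2 .\qedhere
\]
\end{proof}

\subsection{Dependence of $K$ on $\epsilon$}

The theorem of \cite{HFDS} asserts only that $K$ exists, but its proof gives
$K=\mathcal O(\log(1/\epsilon))$ when the condition numbers involved are bounded.
This rate can also be had without approximation theory. The next argument combines
a Sylvester equation, like the one in \cite{SDA}, with Smith's iteration
\cite{Smith}.

\begin{proposition}\label{prop:rate}
Let $H$ be real symmetric, let $P$ be SPD with spectral condition number $\kappa$,
and suppose that $\rank(P^2-H^2)\le r$. For every integer $K\ge1$, the matrix
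$\Delta=P^{-1}H-\sgn(H)$ can be written as $E+R$, where
\[
\|E\|_2\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{K}\|\Delta\|_2,
\qquad\rank(R)\le Kr .
\]
\end{proposition}

\begin{proof}
The matrix $P\Delta+\Delta|H|=P^{-1}(H^2-P^2)\sgn(H)$ has rank at most $r$. Put
\[
s=\sqrt{\lambda_{\min}(P)\lambda_{\max}(P)},\qquad
B=(sI+P)^{-1}(sI-P),\qquad C=(sI-|H|)(sI+|H|)^{-1}.
\]
Then $\|B\|_2=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $\|C\|_2\le1$, and
\[
\Delta-B\Delta C=2s\,(sI+P)^{-1}\big(P\Delta+\Delta|H|\big)(sI+|H|)^{-1}.
\]
Take $E=B^K\Delta C^K$ and $R=\sum_{k=0}^{K-1}B^k(\Delta-B\Delta C)C^k$.
\end{proof}

In the setting of Theorem~\ref{thm:main}, we have $r=m$ by \eqref{eq:corner} and
$\kappa\le(\|A_{(0)}\|_2+\|A_{(1)}\|_2)/\delta$ by \eqref{eq:blocks}, and
$\|\Delta\|_2$ is bounded by \eqref{eq:frob}. So \eqref{eq:main} holds with
$K=\mathcal O(\log(1/\epsilon))$, uniformly in $n$.

\section{Extension to multistep methods}\label{sec:multi}

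An $l$-step scheme gives the matrix and symbol
\[
\widehat\cT=\sum_{k=0}^lZ_n^k\otimes A_{(k)},\qquad
\widehat g(x)=\sum_{k=0}^lA_{(k)}e^{\mathbf{i}kx}.
\]
In this section the blocks $A_{(k)}$ are real symmetric, commute pairwise, and do
not depend on $n$. As before, $\cY\widehat\cT$ is symmetric with square
$\widehat\cT^T\widehat\cT$. We can write
\[
\widehat g(x)^*\widehat g(x)=\sum_{j,k=0}^lA_{(j)}A_{(k)}\cos((j-k)x)
=\sum_{k=0}^l\overline q_k\cos^k(x)
\]
with real symmetric matrices $\overline q_k$. The preconditioner of \cite{HFDS} is
$\widehat\cP=\big(\sum_{k=0}^lP_n^k\otimes\overline q_k\big)^{1/2}$. By
\eqref{eq:sine}, its eigenvalues are the singular values of the matrices
$\widehat g(x_j)$. Set
\[
\widehat\delta=\min_x\sigma_{\min}(\widehat g(x)),\qquad
\gamma=\sum_{k=0}^l\|A_{(k)}\|_2 .
\]
The analogue of (A3) is $\widehat\delta>0$. It is equivalent to a bound on the
condition number of $\widehat\cP$ that is uniform in $n$, which the polynomial
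argument of \cite{HFDS} also requires.

\begin{lemma}\label{lem:multi}
The matrix $W=\widehat\cP^2-\widehat\cT^T\widehat\cT$ satisfies $\rank(W)\le2lm$
and $\|W\|_2\le\gamma^2$.
\end{lemma}

\begin{proof}
Let $l<i\le n-l$. The $(i,j)$ block of $\widehat\cT^T\widehat\cT$ is
$\sum_{k=0}^lA_{(k)}A_{(k+i-j)}$, which is the $(i-j)$th Fourier coefficient of
$\widehat g^*\widehat g$. For $k\le l$, a walk of $k$ steps $\pm1$ starting at $i$
stays in $\{1,\dots,n\}$. Hence $(P_n^k)_{ij}$ is the $(i-j)$th Fourier coefficient
of $\cos^k(x)$, and the $(i,j)$ block of $\widehat\cP^2$ is also the $(i-j)$th
Fourier coefficient of $\widehat g^*\widehat g$. Thus $W$ has at most $2l$ nonzero
block rows. Finally, $W$ is the difference of two positive semidefinite matrices of
norm at most $\gamma^2$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let the blocks $A_{(k)}$ be real symmetric, pairwise commuting and independent of
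$n$, and assume $\widehat\delta>0$. For $\epsilon>0$, let
$K=\lceil\gamma^4/(\widehat\delta^4\epsilon^2)\rceil$. Then, for all $n\ge1$,
\[
\widehat\cP^{-1}\cY\widehat\cT=\widehat\cQ+\widehat\cE+\widehat\cR,\qquad
\|\widehat\cE\|_2\le\epsilon,\quad\rank(\widehat\cR)\le2Klm,
\]
where $\widehat\cQ=\sgn(\cY\widehat\cT)$ is symmetric and orthogonal.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:key} and~\ref{lem:multi} give
$\|\widehat\cP^{-1}\cY\widehat\cT-\widehat\cQ\|_F\le\|\widehat\cP^{-2}W\|_F
\le\sqrt{2lm}\,\gamma^2/\widehat\delta^2$. Apply \eqref{eq:split}.
\end{proof}

This is the conclusion of \cite[Theorem~11]{HFDS}. Corollary~\ref{cor:eig} carries
over with $c=\sqrt{2lm}\,\gamma^2/\widehat\delta^2$, and
Proposition~\ref{prop:rate} applies with $r=2lm$ and
$\kappa\le\gamma/\widehat\delta$.

\begin{remark}
Under (A1), the condition $\widehat\delta>0$ is automatic for the backward
difference formulas of order $l\le6$. For these,
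$\widehat g(x)=\rho(e^{\mathbf{i}x})M_m+\tau K_m$ with
$\rho(z)=\sum_{k=1}^l(1-z)^k/k$, so $\widehat g(x)$ can be singular only if
$\rho(e^{\mathbf{i}x})$ is real and negative. The formulas are $A(\alpha)$-stable
for some $\alpha>0$ \cite[Section~V.2]{HW}, so the negative real axis is interior
to the stability region. No point $\rho(e^{\mathbf{i}x})$ is interior to that
region, since it is a limit of unstable points $\rho(z)$ with $|z|<1$.
\end{remark}

\section{The role of the assumptions}\label{sec:assumptions}

We return to the $\theta$-method. This section is not used above. It shows that
(A2) and (A3) cannot simply be dropped from Theorem~\ref{thm:main}.

Assume (A1), and let $z$ be a common unit eigenvector of $M_m$ and $K_m$, with
eigenvalues $\mu$ and $\eta$. Put $a=\mu+\theta\tau\eta$ and
$b=-\mu+(1-\theta)\tau\eta$. On the invariant subspace $\mathbb{R}^n\otimes z$, the
matrices $\cY$, $\cT_H$ and $\cP_H$ act as
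\[
Y_n,\qquad T_z=aI_n+bZ_n,\qquad P_z=\big((a^2+b^2)I_n+2abP_n\big)^{1/2}.
\]
Also, \eqref{eq:corner} shows that $\cP_H^2-(\cY\cT_H)^2$ is positive semidefinite.
Hence
\begin{equation}\label{eq:contr}
\|\cP_H^{-1}\cY\cT_H\|_2\le1 .
\end{equation}

\begin{proposition}\label{prop:false}
Let $M_m$, $K_m$ and $\theta$ be fixed and satisfy \textup{(A1)}. Suppose that either
\begin{enumerate}
\item[(i)] $\tau$ is fixed and $A_{(0)}-A_{(1)}$ is singular, or
\item[(ii)] $\tau=T/n$ with $T>0$ fixed.
\end{enumerate}
If $\cP_H^{-1}\cY\cT_H=\cQ_n+\cE_n+\cR_n$ for all large $n$, with $\cQ_n$ symmetric
and $\|\cE_n\|_2\le1/60$, then $\rank(\cR_n)\to\infty$.
\end{proposition}

\begin{proof}
In case (i) choose $z$ in the kernel of $A_{(0)}-A_{(1)}$, so that $a=b>0$. In case
(ii) any $z$ will do. Let $G=P_z^{-1}Y_nT_z$. Since $Y_n$ commutes with $P_z$ and
$Y_nT_z$ is symmetric,
\[
D:=T_zP_z^{-1}-P_z^{-1}T_z=Y_n(G^T-G).
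\]
By \eqref{eq:contr}, $\|D\|_2\le2$. Compress the given decomposition to
$\mathbb{R}^n\otimes z$. The symmetric term cancels in $G^T-G$, so $D$ is a matrix
of norm at most $1/30$ plus a matrix of rank at most $2\rank(\cR_n)$.

Next we compute $D$ in the basis \eqref{eq:sine}. Write $P_zs_j=p_js_j$. From
$P_z^2T_z-T_zP_z^2=ab^2(e_1e_1^T-e_ne_n^T)$ and
$e_n^Ts_j=(-1)^{j+1}e_1^Ts_j$, we obtain
\begin{equation}\label{eq:entries}
s_i^TDs_j=\frac{(p_i^2-p_j^2)\,s_i^TT_zs_j}{p_ip_j(p_i+p_j)}
=\frac{2ab^2}{n+1}\cdot
\frac{\big(1-(-1)^{i+j}\big)\sin x_i\sin x_j}{p_ip_j(p_i+p_j)} .
\end{equation}
This vanishes for even $i+j$. In case (ii), we have $a\to\mu$, $b\to-\mu$ and
$p_j^2=(T\eta/n)^2-4ab\sin^2(x_j/2)$. Hence $(n+1)p_j\to\pi\mu\,\omega_j$ for fixed
$j$, where $\omega_j=\sqrt{j^2+\nu^2}$ and $\nu=T\eta/(\pi\mu)$. In case (i), number
the eigenvectors in reverse order. Then \eqref{eq:entries} is unchanged and
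$p_j=2a\sin(x_j/2)$, so $(n+1)p_j\to\pi a\,\omega_j$ with $\nu=0$. In both cases,
for fixed $i,j$ with $i+j$ odd,
\[
\lim_{n\to\infty}s_i^TDs_j=\frac{4\,ij}{\pi\,\omega_i\omega_j(\omega_i+\omega_j)} .
\]
If $N\ge\nu$ and $N\le i,j<2N$, then $j/\omega_j\ge1/\sqrt2$ and
$\omega_j\le\sqrt5N$, and likewise for $i$. So the limit is at least
$1/(\sqrt5\pi N)$.

Fix integers $L\ge1$ and $N_0>\nu$, and let $N_k=2^kN_0$. For large $n$, the vectors
\[
w_k=N_k^{-1/2}\sum_{N_k\le j<2N_k}s_j,\qquad k=1,\dots,L,
\]
are orthonormal. Half of the pairs $(i,j)$ in each range have odd sum, so
$\lim_nw_k^TDw_k\ge1/(2\sqrt5\pi)>1/15$. The $L\times L$ matrix
$[w_k^TDw_{k'}]$ therefore has trace greater than $L/15$ for large $n$. On the other
hand, it is a matrix of norm at most $1/30$ plus a matrix of rank at most
$2\rank(\cR_n)$, and the latter has norm at most $2+1/30<3$. Its trace is thus at
most $L/30+6\rank(\cR_n)$. Hence $\rank(\cR_n)>L/180$ for large $n$, and $L$ was
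arbitrary.
\end{proof}

The growth of the rank is nevertheless slow. The next bound holds for every $\tau$
when $\theta\ge1/2$, and it holds in case (ii) for every $\theta$ once $n$ is large.

\begin{proposition}\label{prop:log}
Assume \textup{(A1)} and that $A_{(0)}-A_{(1)}$ is positive semidefinite. The blocks
may depend on $n$. With $\cQ_H=\sgn(\cY\cT_H)$,
\[
\|\cP_H^{-1}\cY\cT_H-\cQ_H\|_F^2\le m\log(n+1).
\]
Hence \eqref{eq:main} holds with $K=\lceil\epsilon^{-2}\log(n+1)\rceil$.
\end{proposition}

\begin{proof}
For each $z$ we have $|b|\le a$. The recurrence for tridiagonal determinants gives
\[
\det P_z^2=\sum_{k=0}^na^{2(n-k)}b^{2k}\le(n+1)\det T_z^2 .
\]
Let $H=\cY\cT_H$, which is nonsingular. The eigenvalues $\xi_1,\dots,\xi_{mn}$ of
$\cP_H^{-1}|H|$ are positive, and their product is
$|\det\cT_H|/\det\cP_H\ge(n+1)^{-m/2}$. By \eqref{eq:contr} and
$1-\xi\le-\log\xi$,
\[
\|\cP_H^{-1}H-\cQ_H\|_F^2\le2mn-2\tr(\cP_H^{-1}|H|)
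=2\sum_j(1-\xi_j)\le m\log(n+1).
\]
The last claim follows from \eqref{eq:split}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed nonsingular symbol with commuting symmetric blocks, the decomposition
theorems of \cite{HFDS} follow from one scalar inequality and a truncated singular
value decomposition. For the $\theta$-method with fixed blocks, nonsingularity of
the symbol is also necessary. When $\tau=T/n$ the rank cannot stay bounded, but
for fixed $\epsilon$ it need grow no faster than $\log n$. We have not determined
which multistep symbols with zeros still admit a bounded rank. Nor have we
analysed the modified preconditioner $\cP_\theta$ of \cite{HFDS}, to which those
theorems do not refer.

\end{document}
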